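\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\def\tr{\mathop{\rm Tr}\nolimits}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\HH{\mathcal H}
\def\AA{\mathfrak A}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\one{\mathbf 1}
\def\ep{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\pf{\noindent{\bf Proof.} \ }
\def\qed{\hfill$\Box$\medskip}
\def\step#1{\medskip\noindent{\bf #1} \ }

\newtheorem{proposition}{Proposition}
\def\theproposition{}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE\bf Attaining the quantum Bhattacharyya and Holevo bounds with exponentially small error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Bhattacharyya inequalities of Type R and Type L bound the variance of unbiased estimators of a complex quantity. We prove a converse for $n$ copies of a state. For every polynomial of the amplitude of a quantum Gaussian state, and for every polynomial of a finite-dimensional density matrix, we construct an exactly unbiased estimator whose variance exceeds the larger of the two bounds by at most $e^{-\gamma n}$. One measurement does this on any given compact set where the two bounds differ at leading order. A local version holds in general finite-dimensional models, for the bounds of every order. As an application, we characterize the full-rank models in which the Holevo bound is approached exponentially fast: a certain space of one-copy operators must be commutative. The condition holds for every two-parameter model whose optimum observables have a nonzero mean commutator. When it fails, the normalized excess is at least of order $1/n$, and this order is exact if the state has no repeated eigenvalue.
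\end{abstract}

\section{Introduction}

To estimate a complex function of a quantum state, one has to measure two observables at once. They usually do not commute, so the measurement adds noise. Lower bounds for the total error follow from the Schwarz inequality, but they do not come with a measurement. The basic question is how closely they can be attained.

Tsuda \cite{tsuda} extended the inequality of Bhattacharyya \cite{bhat} to mixed states and obtained two bounds for a complex parameter, of Type R and Type L. For the Gaussian model of Yuen and Lax \cite{yuen}, he showed that they are attained by holomorphic, antiholomorphic and real-valued polynomials of the amplitude. In these cases a heterodyne measurement or a single observable suffices. Other polynomials were left open. Exact attainment is a subnormality condition on an operator \cite{hs}, and in finite dimension it forces the two observables to commute. Related bounds for one real quantity are studied in \cite{gessner,dasgupta}.

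For $n$ copies, the leading term of the least mean square error is the Holevo bound divided by $n$ \cite{holevo,hm,kahn,yfg,ych}. Consider the excess of $n$ times the least error over the Holevo bound. Conlon, Suzuki, Lam and Assad \cite{conlon} studied its persistence at finite $n$, and Zhang and Hayashi \cite{zhang} gave a method to compute it. Chen \cite{chen} obtained the upper bounds $O(n^{-1/2})$ for two observables and $O(n^{-1/3})$ for several, and an exponentially small excess for the transverse spin components of a polarized qubit. (We quote these results from the account in \cite{asw}.) Aziz, Smerzi and Wang \cite{asw} classified the asymptotically compatible models, in which the mean commutators of the symmetric logarithmic derivatives vanish. There the excess is zero, of order $1/n$, or of order $n^{-1/2}$.

We will show that a nonzero mean commutator makes the Type R or Type L bound exact to all orders in $1/n$, with an exponentially small remainder. This needs no symmetry of the model and no linearity of the estimated function. It gives the whole asymptotic expansion of the least variance for an arbitrary polynomial in the Gaussian model, away from the zeros of its Jacobian. We will then obtain a necessary and sufficient condition for exponential convergence to the Holevo bound, for any number of parameters.

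The measurement comes from antinormal ordering \cite{cahill}. The Fourier transform of $e^{\mu T^\dag}e^{-\bar\mu T}$ formally has the moments required of an optimum measurement of $T$. If $T$ is the creation operator, it is the heterodyne measurement, but in general it is not positive. We will prove that its negative part is exponentially small after a cutoff and a compression. The proof uses an approximate quadratic identity and an iteration modeled on Lyapunov's theorem for matrices. The conclusion is analogous to the exponential accuracy of Bergman kernel expansions with analytic weights \cite{rsv}, although that theory is not used.

Section 2 fixes the notation and recalls the known inequality. Section 3 states the attainability theorems. They are applied to the Gaussian model and the full model in Section 4, and to the Holevo bound in Section 5. Appendix A constructs the measurement, and Appendix B contains the other proofs.

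\section{Setup}

Let $\{\rho_\theta\}$ be a smooth family of invertible density operators, where $\theta$ ranges over an open set $\Theta\subset\R^p$ and the first derivatives $\partial_i\rho_\theta$ are linearly independent. We are given $\sigma=\rho_\theta^{\otimes n}$ and wish to estimate a smooth function $g:\Theta\to\C$.

An estimator is a positive operator valued measure (POVM) $M$ on $\C$, acting on all $n$ copies. We say that $M$ \emph{represents} the operator $T=\int z\,M(dz)$. Its variance is
\[
V[M]:=\int|z-t|^2\tr[\sigma M(dz)],\qquad t:=\tr[\sigma T].
\]
It is unbiased if $t=g$ on $\Theta$. It is \emph{unbiased to order $k$} at $\theta$ if
\begin{equation}\label{eq:unb}
\partial^\alpha\tr[\sigma T]=\partial^\alpha g(\theta)\qquad(0\le|\alpha|\le k).
\end{equation}
The case $k=1$ is local unbiasedness.

\step{Definition of the bounds.}
Put
\[
v^R(T):=\tr[\sigma(T-t)(T-t)^\dag],\qquad
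v^L(T):=\tr[\sigma(T-t)^\dag(T-t)].
\]
Let $b^R_{k,n}$ and $b^L_{k,n}$ be their minima under (\ref{eq:unb}). By orthogonal projection, the minimizer of $v^R$ is the unique solution of (\ref{eq:unb}) in the span of the operators $\sigma^{-1}\partial^\alpha\sigma$, $|\alpha|\le k$. For $v^L$ one uses $(\partial^\alpha\sigma)\sigma^{-1}$. For $\Theta=\C$ these minima are the Type R and Type L bounds of \cite{tsuda}.

\begin{proposition}[{\cite[Lemma 1 and Theorem 2]{tsuda}}]
If $M$ represents $T$, then $\int|z|^2M(dz)$ dominates both $TT^\dag$ and $T^\dag T$. Hence an estimator unbiased to order $k$ satisfies
\[
V[M]\ge\max(b^R_{k,n},b^L_{k,n}).
\]
\end{proposition}

\step{Definition of macroscopic operators.}
We treat two kinds of systems. In a \emph{finite system}, $\rho_\theta$ acts on $\C^d$. The sample mean of a matrix $A$ is $n^{-1}\sum_sA^{(s)}$, where $A^{(s)}$ acts on the $s$-th copy. The basic observables $G_i$ are the sample means of a fixed basis of Hermitian matrices.

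In the \emph{Gaussian model}, $N>0$ is known, the parameter is $\zeta\in\C$, and
\[
\rho_\zeta:=\frac1{\pi N}\int e^{-|\alpha-\zeta|^2/N}|\alpha\ra\la\alpha|\,d^2\alpha,
\]
where $|\alpha\ra$ is the coherent vector. Beam splitters transform $\rho_\zeta^{\otimes n}$ into $\rho_{\sqrt n\zeta}\otimes\rho_0^{\otimes(n-1)}$, so we may take $\sigma=\rho_{\sqrt n\zeta}$. The basic observables are the real and imaginary parts of $a/\sqrt n$, where $a$ is the annihilation operator.

In both cases, a sequence $T=T_n$ is \emph{macroscopic} if it is a polynomial of the basic observables whose degree and coefficients are bounded in $n$.

\section{Attainability of the quantum Bhattacharyya bounds}

The first theorem concerns a prescribed operator. Note that $v^R(T)-v^L(T)=\tr[\sigma[T,T^\dag]]$ is $O(1/n)$ for macroscopic $T$.

\begin{theorem}\label{th:1}
Let $T$ be macroscopic and let $c>0$. In the Gaussian model, fix also a bounded set of values of $\zeta$. There are $\gamma>0$ and, for all large $n$, a POVM $M_n$ representing $T$ exactly, such that
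\[
V[M_n]\le\max\big(v^R(T),v^L(T)\big)+e^{-\gamma n}
\]
at every state under consideration for which $|v^R(T)-v^L(T)|\ge c/n$. The POVM does not depend on the state.
\end{theorem}

The proof is in Appendix A. Applying the theorem to the minimizer in the definition of the bound, we obtain a converse of the Proposition.

\begin{theorem}\label{th:2}
Consider any model on a finite system, and fix $\theta$. Let $A$ be the one-copy minimizer defining $b^R_{1,1}$, and suppose that $v^R(A)>v^L(A)$. For every $k\ge1$ there are $\gamma>0$ and estimators $M_n$, unbiased to order $k$ at $\theta$, such that
\[
b^R_{k,n}\le V[M_n]\le b^R_{k,n}+e^{-\gamma n}
\]
for all large $n$. The same holds with R and L interchanged.
\end{theorem}

The proof is in Appendix B.1. The hypothesis is necessary, apart from the case of equality. If $v^R(A)<v^L(A)$, the one-copy minimum of $\max(v^R,v^L)$, which is the Holevo bound, exceeds $b^R_{1,1}=\lim_n nb^R_{k,n}$. The Type R bound then fails to be attained even at leading order.

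\section{Application to the quantum Gaussian model and the full model}

Let $g$ be any polynomial of $\zeta$ and $\bar\zeta$, and let $k$ be at least its degree. The information matrices in \cite[Lemma 4]{tsuda} give
\begin{equation}\label{eq:gauss}
b^R_{k,n}=\sum_{r+s\ge1}\frac{(N+1)^rN^s}{r!\,s!\,n^{r+s}}
\left|\frac{\partial^{r+s}g}{\partial\zeta^r\partial\bar\zeta^s}\right|^2,
\end{equation}
and $b^L_{k,n}$ is obtained by interchanging $N$ and $N+1$. Thus $n(b^R_{k,n}-b^L_{k,n})$ tends to the Jacobian
\[
j:=|\partial g/\partial\zeta|^2-|\partial g/\partial\bar\zeta|^2.
\]

We treat at the same time the \emph{full model}, which consists of all invertible density matrices on $\C^d$. There $g$ is a complex polynomial of the entries of $\rho$. We write $dg=\tr[(\nabla g)\,d\rho]$ and put $j:=\tr[\rho[\nabla g,(\nabla g)^\dag]]$.

\begin{theorem}\label{th:3}
In either model, let $g$ be a polynomial of degree at most $k$, and let $\Theta_0\subset\Theta$ be a compact set on which $j$ does not vanish. There are $\gamma>0$ and estimators $M_n$, unbiased on the whole of $\Theta$, such that for all large $n$,
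\[
0\le V[M_n]-\max(b^R_{k,n},b^L_{k,n})\le e^{-\gamma n}\qquad\mbox{on }\Theta_0.
\]

In the full model this is sharp in two ways. If $j(\rho)\ne0$, every unbiased estimator exceeds $\max(b^R_{k,n},b^L_{k,n})$ at $\rho$ by at least $e^{-\gamma'n}$. If $j(\rho)=0$ and $dj(\rho)\ne0$, it does so by at least $\kappa n^{-3/2}$. Here $n$ is large, and $\gamma',\kappa>0$ depend on $g$ and $\rho$.
\end{theorem}

The proof is in Appendix B.2. For linear $g$, the last lower bound is due to Chen \cite{chen}.

In the Gaussian model, Type R therefore gives the least variance where $g$ preserves orientation, and Type L where it reverses orientation. An unbiased estimator designed for one particular point of $\Theta_0$ can improve on $M_n$ by at most $e^{-\gamma n}$. For example, $g=\zeta+\bar\zeta^2/2$ has $j=1-|\zeta|^2$ and
\[
b^R_{2,n}=\frac{N+1+N|\zeta|^2}{n}+\frac{N^2}{2n^2},\qquad
b^L_{2,n}=\frac{N+(N+1)|\zeta|^2}{n}+\frac{(N+1)^2}{2n^2}.
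\]
Up to $e^{-\gamma n}$, a single measurement attains the first value on the part of $\Theta_0$ inside the unit circle and the second on the part outside. The unbiased estimator based on the heterodyne outcome has the larger leading term $(N+1)(1+|\zeta|^2)/n$.

\section{Application to the Holevo bound}

Consider estimation of $\theta\in\R^p$ itself in a finite system, at the point $\theta=0$, and write $\rho=\rho_0$. We use the Euclidean loss, since a positive definite weight is absorbed by a linear change of parameters. Let $V_n$ be the infimum of the mean square error of locally unbiased estimators on $n$ copies.

The Holevo bound \cite{holevo} is
\[
C_H:=\min_X\Big(\sum_i\tr[\rho X_i^2]+\frac12\|\Gamma\|_1\Big),\qquad
\Gamma_{ij}:=\tr[\rho[X_i,X_j]],
\]
where the $X_j$ are Hermitian, $\tr[\rho X_j]=0$ and $\tr[(\partial_i\rho)X_j]=\delta_{ij}$. The expression in parentheses is the maximum of
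\[
Q_\Lambda(X):=\sum_{i,j}(I+\Lambda)_{ji}\tr[\rho X_iX_j]
\]
over Hermitian, purely imaginary matrices $\Lambda$ with $\|\Lambda\|\le1$. Each $Q_\Lambda$ is strictly convex because $\rho$ is invertible. Hence the minimizer $X$ is unique, and the minimax theorem gives a saddle point $(X,\Lambda)$.

\step{Definition of \boldmath$\cA$ and $\cC$.}
For this $X$ and $v\in\C^p$, put $X_v:=\sum_jv_jX_j$. Let $\cA$ consist of the $X_v$ with $v$ in the sum of the eigenspaces of the Hermitian matrix $\Gamma$ for nonnegative eigenvalues. Let $\cC$ consist of the $X_v$ with $v\in\R^p$ that commute with $\rho$. Such $v$ lie in $\ker\Gamma$, so $\cC\subset\cA$.

\begin{theorem}\label{th:4}
Put $\cE_n:=nV_n-C_H$. For large $n$ the following hold, with positive constants depending on the model.
\begin{itemize}
\item[\rm(i)] If all the $X_j$ commute, then $\cE_n=0$.
\item[\rm(ii)] If they do not, but $\cA$ is commutative, then $e^{-\gamma'n}\le\cE_n\le e^{-\gamma n}$.
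\item[\rm(iii)] If $\cA$ is not commutative, but $\cC$ is, then $\kappa/n\le\cE_n\le K/n$.
\item[\rm(iv)] If $\cC$ is not commutative, then $\kappa/n\le\cE_n\le K/\sqrt n$. Moreover, $\cE_n\ge\kappa/\sqrt n$ if $p=2$ or if $I+\Lambda$ is injective on $\ker\Gamma$.
\end{itemize}
In particular, $\cE_n$ is exponentially small if and only if $\cA$ is commutative.
\end{theorem}

The proof is in Appendix B.3.

If $p=2$ and $\tr[\rho[X_1,X_2]]\ne0$, then $\cA$ is one-dimensional, so case (ii) always occurs. The theorem determines the rate for all two-parameter models. It also does so for any $p$ when $\rho$ has no repeated eigenvalue, because $\cC$ is then commutative. We do not determine the order in case (iv) when both additional conditions fail. Compatible models have $\Gamma=0$ and admit $\Lambda=0$; for them (ii) is absent, and the theorem reduces to \cite[Theorem 1]{asw}.

\bigskip
\noindent{\LARGE\bf Appendices}

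\bigskip\noindent
Throughout, $n$ is large, $\xi:=\sigma^{1/2}$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The positive constant $K$ may change from line to line. A quantity is \emph{negligible} if its norm is $O(e^{-\gamma n})$ for some $\gamma>0$, uniformly in the other variables. The sign $\approx$ means equality up to a negligible term. Spectral projections are written as $\one(\Phi>h)$.

\appendix
\section{Proof of Theorem 1}

\subsection{Estimates for macroscopic operators}

We first make the basic observables bounded. In the Gaussian model, $\tr[\sigma s^{a^\dag a}]\le e^{Kn}$ for some $s>1$, uniformly on the given bounded set. Choose $n_*$ equal to a constant times $n$ so that $\tr[\sigma\one(a^\dag a>n_*/2)]$ is negligible. Let $P_l:=\one(a^\dag a\le n_*+l)$, with range $\HH_l$, and replace $G_i$ by its compression $P_{2n}G_iP_{2n}$. In a finite system put $P_l:=I$. After multiplication by a constant, $\|G_i\|\le1$ in both cases.

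We have $G_i\HH_l\subset\HH_{l+1}$, and a polynomial of degree at most $n$ acts on $\HH_n$ as it did before the compression. Until the last paragraph of Appendix A, polynomials are evaluated at the compressed observables.

Let $\AA$ be the Banach algebra of formal series $F=\sum_Wf_WW$, where $W$ runs over words in the letters $G_i$, with the norm
\[
|F|:=\sum_W|f_W|e^{\deg W}.
\]
Each $F$ defines an operator with $\|F\|\le|F|$. Before the compression, $n[G_i,G_j]$ is a fixed affine function of the basic observables. So, for macroscopic $A$ and a polynomial $F$, the Leibniz rule gives a polynomial $\delta_AF$ which equals $n[A,F]$ before the compression and satisfies
\begin{equation}\label{eq:delta}
\deg\delta_AF\le\deg F+\deg A,\qquad|\delta_AF|\le K(\deg F)|F|.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\Phi$ and $A$ be macroscopic, with $\Phi$ Hermitian, and let $b>0$. Then $\|(I-P_0)A\xi\|_2$ and $\|\one(|\Phi-\tr[\sigma\Phi]|>b)A\xi\|_2$ are negligible.
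\end{lemma}

\pf The first assertion follows from the choice of $n_*$. Subtract from each $G_i$ its mean before the compression. A word $W$ of length $l\le n$ in these centered observables satisfies
\begin{equation}\label{eq:mom}
\|W\xi\|_2\le(Kl/n)^{l/2}+K^l\|(I-P_0)\xi\|_2.
\end{equation}
Indeed, in a finite system, a term in the expansion of $\tr[\sigma W^\dag W]$ vanishes if some copy occurs exactly once. At most $\binom nl l^{2l}\le(enl)^l$ terms remain, each bounded by $(2/n)^{2l}$. In the Gaussian model, Wick's formula gives the first term of (\ref{eq:mom}) for the uncompressed word $W'$. The second term accounts for the compression, since $WP_0=P_lW'P_0$ and $\|P_lW'\|\le K^l$.

Write $\Phi$ in the centered observables and let $\varphi$ be its constant term. Then $\tr[\sigma\Phi]=\varphi+o(1)$. For $l=\lfloor\ep n\rfloor$ with $\ep$ small, (\ref{eq:mom}) gives
\[
\|(\Phi-\varphi)^lA\xi\|_2\le(K\sqrt\ep)^l+K^l\|(I-P_0)\xi\|_2\le2(b/4)^l.
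\]
Apply Chebyshev's inequality at the level $b/2$.\qed

The next lemma says that short words cannot move a vector far in the spectrum of $\Phi$. Estimates of this kind are familiar for spin systems \cite{akl}.

\begin{lemma}\label{lem:prop}
Let $\Phi$ be Hermitian and macroscopic, and let $b,\gamma>0$. There is $\ep>0$ such that, if $u\in\HH_{n/2}$, $\|u\|\le1$ and $\|\one(\Phi>h)u\|\le e^{-\gamma n}$, then
\[
\|\one(\Phi>h+b)Fu\|\le|F|e^{-\ep n}\qquad(F\in\AA).
\]
\end{lemma}

\pf After an affine change, $1\le\Phi\le2$. Only $1\le h\le2$ needs a proof. Put $l=\lfloor\ep_0n\rfloor$ with $\ep_0$ small. A word of length greater than $l$ satisfies $\|Wu\|\le|W|e^{-l}$. For a shorter word,
\[
\Phi^lWu=\sum_{i=0}^l\binom li n^{-i}(\delta_\Phi^iW)\Phi^{l-i}u.
\]
Here $n^{-i}|\delta_\Phi^iW|\le(K\ep_0)^i|W|$ by (\ref{eq:delta}), and $\|\Phi^{l-i}u\|\le2h^{l-i}$ if $\ep_0\le\gamma$. Thus $\|\Phi^lWu\|\le2|W|(h+b/2)^l$ for small $\ep_0$. Divide by $(h+b)^l$ and sum over the words.\qed

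\begin{lemma}\label{lem:conj}
Let $A,A',A''$ be macroscopic, with $A''=n[A,A']$ before the compression. On a fixed disc $|\lambda|\le\eta_0$ there is a holomorphic $\AA$-valued function
\[
B(\lambda)=A'+\lambda A''+\lambda^2B_2(\lambda),\qquad|B_2(\lambda)|\le K,
\]
such that, for $u\in\HH_{n/2}$ with $\|u\|\le1$ and for $F\in\AA$,
\[
\|(e^{n\lambda A}A'e^{-n\lambda A}-B(\lambda))Fu\|\le|F|e^{-n/4}.
\]
\end{lemma}

\pf Put $B(\lambda):=A'+\sum_{i\ge1}\lambda^i\delta_A^{i-1}A''/i!$. By (\ref{eq:delta}), the $i$-th coefficient has norm at most $K^{i+1}$. Let $k$ bound the three degrees. The Taylor series of the two operators agree on $\HH_n$ in all terms with $k(i+1)\le n$. Their remaining terms sum to at most $e^{-n}$ in operator norm if $\eta_0$ is small. Finally, $Fu$ is within $|F|e^{-n/2}$ of $\HH_n$, and both operators have norm at most $Ke^{K\eta_0n}$.\qed

\subsection{Positivity of the antinormally ordered density}

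Theorem \ref{th:4} needs several operators, so let $T_1,\dots,T_m$ be mutually commuting macroscopic operators. In the Gaussian model only $m=1$ is used. For $\mu,z\in\C^m$ put
\[
T_\mu:=\sum_a\bar\mu_aT_a,\quad S_a:=T_a-z_a,\quad S_\mu:=\sum_a\bar\mu_aS_a,\quad
E_z(\mu):=e^{nS_\mu^\dag}e^{-nS_\mu}.
\]
Then $E_z(\mu)$ differs from $E_0(\mu)$ by a phase, and $E_z(\mu)^\dag=E_z(-\mu)$. For a unit vector $\omega\in\C^m$, let $C_\omega$ be the Hermitian part of $\delta_{T_\omega^\dag}T_\omega$. It equals $n[T_\omega^\dag,T_\omega]$ before the compression. We assume that a Hermitian macroscopic $\Psi$ is given with
\begin{equation}\label{eq:psi}
C_\omega\ge\Psi\qquad\mbox{for all }\omega.
\end{equation}
Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $|\mu|\le\eta$ and to $0$ for $|\mu|\ge2\eta$. Define the Hermitian operator
\[
D=D(z):=n^m\int_{\C^m}\chi(\mu)E_z(\mu)\,d\mu.
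\]

\begin{lemma}\label{lem:pos}
For $c,\gamma_0>0$ there are $\eta,\gamma>0$ such that every unit vector $u\in\HH_0$ with $\|\one(\Psi<c)u\|\le e^{-\gamma_0n}$ satisfies, for all $z\in\C^m$,
\[
\la u,D(z)u\ra\ge-e^{-\gamma n},\qquad\|D(z)u\|\le Kn^m(1+|z|)^{-2m-4}.
\]
\end{lemma}

\pf We will find an operator $Y$ with positive real part such that $DY\approx D^2$ on suitable vectors. For small $t$, the map $I-tY$ then contracts these vectors without increasing the quadratic form of $D$. Iterating it proves the lemma.

\step{Step 1: Gaussian decay.}
Put $\Pi:=\one(\Psi\ge c/2)$. Lemma \ref{lem:prop} gives $0<\ep<1/4$ such that
\begin{equation}\label{eq:loc}
\|(I-\Pi)Fu\|\le|F|e^{-\ep n}\qquad(F\in\AA).
\end{equation}
Take $\eta$ so small that $|E_0(\mu)|\le e^{\ep n/8}$ for $|\mu|\le2\eta$. By Lemma \ref{lem:conj}, $x(s):=E_0(s\omega)Fu$ satisfies, for $0\le s\le2\eta$,
\[
x'(s)=n\big(T_\omega^\dag-T_\omega-sC_\omega-s^2B_2(s)\big)x(s)+O(n|F|e^{-7\ep n/8}).
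\]
The operator $T_\omega^\dag-T_\omega$ is anti-Hermitian, and (\ref{eq:psi}) gives
\[
\la x,C_\omega x\ra\ge(c/2)\|x\|^2-K\|x\|\,\|(I-\Pi)x\|.
\]
Decrease $\eta$ so that $s|B_2(s)|\le c/4$. Using (\ref{eq:loc}), we obtain
$\frac d{ds}\|x\|\le-(cns/4)\|x\|+Kn|F|e^{-7\ep n/8}$. Hence
\begin{equation}\label{eq:decay}
\|E_z(\mu)Fu\|\le e^{-cn|\mu|^2/8}\|Fu\|+|F|e^{-\ep n/2}\qquad(|\mu|\le2\eta).
\end{equation}
Integration gives $|D|\le e^{\ep n/7}$ and
\begin{equation}\label{eq:Dbound}
\|DFu\|\le K_0\|Fu\|+|F|e^{-\ep n/3}.
\end{equation}
Call a vector \emph{admissible} if it equals $Fu$ with $|F|\le e^{\ep n/4}$. On such vectors the last term of (\ref{eq:Dbound}) is negligible.

Since the $T_a$ commute, $E_zS_a=-n^{-1}\partial E_z/\partial\bar\mu_a$. Integration by parts puts this derivative on $\chi$, which is constant for $|\mu|\le\eta$. So (\ref{eq:decay}) gives $0<\gamma_1\le\ep/7$ such that
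\begin{equation}\label{eq:DS}
\|DS_aFu\|\le|F|e^{-\gamma_1n}.
\end{equation}
Also $\partial_\mu^\alpha\partial_{\bar\mu}^{\alpha'}E_0=\pm n^{|\alpha|+|\alpha'|}(T^\dag)^\alpha E_0T^{\alpha'}$. Repeated integration by parts against the phase, together with (\ref{eq:decay}), proves the second assertion of the lemma.

\step{Step 2: localization near \boldmath$z$.}
Put
\[
H:=\frac{\sum_aS_aS_a^\dag}{K(1+|z|^2)},\qquad v:=(I-H)^lu,\qquad l:=\lfloor\ep_1n\rfloor,
\]
where $K$ is chosen so that $0\le H\le I$. The operator $H$ is macroscopic uniformly in $z$. We can write $(I-H)^l=I-\sum_aS_aF_a$ with $|(I-H)^l|,|F_a|\le K^l$. Choose $\ep_1$ so that $K^l\le e^{\gamma_1n/2}$ and $v\in\HH_{n/2}$. Then $Dv\approx Du$ by (\ref{eq:DS}), and hence
\begin{equation}\label{eq:uv}
\la u,Du\ra\approx\la v,Dv\ra.
\end{equation}
If $|z|$ exceeds a fixed constant, $H$ is bounded below by a positive constant. Then $v$ is negligible and admissible, and the proof is complete. From now on $z$ is bounded.

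Let $0<r<\eta_0$ be a small constant, to be fixed in Step 3. We have $\|\one(H>r^4)v\|\le(1-r^4)^l$. By Lemma \ref{lem:prop} and (\ref{eq:loc}), there is $0<\ep'\le\gamma_1/2$, depending on $r$, such that
\begin{equation}\label{eq:loc2}
\|\one(H>2r^4)Fv\|\le|F|e^{-\ep'n},\qquad\|(I-\Pi)Fv\|\le|F|e^{-\ep'n}.
\end{equation}
Put $\beta:=\ep'/4$.

\step{Step 3: the operator \boldmath$Y$.}
Say that $A\in\AA$ has \emph{type} $(\alpha,\alpha')$ if $|A|\le\alpha'$ and
\[
\|AFv\|\le\alpha\|Fv\|+\alpha'|F|e^{-\ep'n}\qquad(F\in\AA).
\]
Types add under sums and integrals. Since $\|A\|\le\alpha'$, a product of elements of types $(\alpha_1,\alpha_1')$ and $(\alpha_2,\alpha_2')$ has type $(\alpha_1\alpha_2,2\alpha_1'\alpha_2')$.

Apply Lemma \ref{lem:conj} to $S_\omega,S_\omega^\dag,-C_\omega$, and put
\[
A_\omega(\lambda):=-B(\lambda)/\lambda=C_\omega-S_\omega^\dag/\lambda-\lambda B_2(\lambda).
\]
Let $L_0:=I-\tau C_\omega$ and $L:=I-\tau A_\omega(\lambda)$. Since $\|L_0\Pi\|^2\le1-\tau c+K\tau^2$, we can fix $\tau>0$ so that $L_0\ge0$ and $L_0$ has type $(q_0,K)$ with $q_0<1$. Since $S_\omega S_\omega^\dag\le KH$, (\ref{eq:loc2}) shows that $S_\omega^\dag$ has type $(Kr^2,K)$. So on the circle $|\lambda|=r$, the difference $L-L_0$ has type $(Kr,K/r)$. With $q_1:=(1+q_0)/2$ and $r$ small, it follows that
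\begin{equation}\label{eq:types}
L^l\mbox{ has type }(q_1^l,K_r^l),\qquad
L^l-L_0^l\mbox{ has type }(Krlq_1^{l-1},K_r^l)
\end{equation}
for all $l\ge0$. Here $K$ and $q_1$ do not depend on $r$, while $K_r$ may.

Let ${\rm Av}$ denote the average over the unit vectors $\omega$ and over a circle $|\lambda|={\rm const}$. By Cauchy's theorem, ${\rm Av}\,e^{-sA_\omega(\lambda)}$ does not depend on the radius of the circle. For a small $\eta_1<\eta$, define
\begin{equation}\label{eq:Y}
Y:=\frac{\pi^m}{(m-1)!}\int_0^{n\eta_1^2}s^{m-1}\,{\rm Av}\,e^{-sA_\omega(\lambda)}\,ds.
\end{equation}
Taking the radius $r$ and expanding $e^{-sA_\omega}=e^{-s/\tau}e^{sL/\tau}$, we get
\[
Y=\sum_{l\ge0}w_l\,{\rm Av}\,L^l,\qquad
w_l:=\frac{\pi^m}{(m-1)!}\int_0^{n\eta_1^2}s^{m-1}e^{-s/\tau}\frac{(s/\tau)^l}{l!}\,ds.
\]
The weights satisfy $0\le w_l\le(\pi\tau)^m\binom{l+m-1}l$ and $w_0\to(\pi\tau)^m=:3\kappa$. Moreover,
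\[
\sum_lw_lK_r^l\le Kn^me^{n\eta_1^2K_r/\tau}\le e^{\beta n}
\]
if $\eta_1$ is small in terms of $r$. By (\ref{eq:types}), $Y$ has type $(K_1,e^{\beta n})$. It differs from the operator $\sum_lw_l\,{\rm Av}\,L_0^l\ge2\kappa$ by an element of type $(K_2r,e^{\beta n})$. The constants $K_1\ge2\kappa$ and $K_2$ are independent of $r$ and $\eta_1$. We now fix $r$ with $K_2r\le\kappa$. This fixes $\ep'$ and $\beta$, and $\eta_1$ is chosen afterwards.

For $x=Fv$ and $h:=|F|e^{(\beta-\ep')n}$, we have shown that
\[
\|Yx\|\le K_1\|x\|+h,\qquad{\rm Re}\la x,Yx\ra\ge\kappa\|x\|^2-h\|x\|.
\]
Put $t:=\min(\kappa/K_1^2,1/K_0)$ and $Q:=I-tY$. Expanding $\|Qx\|^2$ gives
\begin{equation}\label{eq:contr}
\|Qx\|\le q_2\|x\|+Kh,\qquad q_2:=\sqrt{1-t\kappa}<1.
\end{equation}

\step{Step 4: the quadratic identity.}
Let $x=Fv$ with $|F|\le e^{\beta n}$ and $\|x\|\le2$. We claim that
\begin{equation}\label{eq:quad}
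DYx\approx D^2x.
\end{equation}
Put
\[
D_1:=n^m\int_{|\mu|\le\eta_1}E_z(\mu)\,d\mu,\qquad
D_2:=n^m\int_{|\mu|\le\eta_1}e^{nS_\mu}E_z(\mu)\,d\mu.
\]
By (\ref{eq:decay}), $(D-D_1)x$ is negligible. For $\mu=\bar\lambda\omega$,
\[
e^{nS_\mu}E_z(\mu)=e^{n\bar\lambda\tilde B},\qquad
\tilde B:=e^{n\lambda S_\omega}S_\omega^\dag e^{-n\lambda S_\omega}.
\]
If $\tilde B$ is replaced by $B=B(\lambda)$, the exponent becomes $-n|\lambda|^2A_\omega(\lambda)$. In polar coordinates, $D_2$ then becomes (\ref{eq:Y}), with the circle of radius $\sqrt{s/n}$. The formula
\[
e^{n\bar\lambda\tilde B}-e^{n\bar\lambda B}
=n\bar\lambda\int_0^1e^{(1-s)n\bar\lambda\tilde B}(\tilde B-B)e^{sn\bar\lambda B}ds
\]
and Lemma \ref{lem:conj} give $\|(Y-D_2)x\|\le|F|e^{K\eta_1n-n/4}$. Here the first exponential in the integral is a conjugate of $e^{(1-s)n\bar\lambda S_\omega^\dag}$, so its norm is at most $e^{K\eta_1n}$.

Thus, for small $\eta_1$, both $(D-D_1)x$ and $(Y-D_2)x$ are negligible. They are admissible, as is $Dx$, because $\ep/7+\beta+\gamma_1/2<\ep/4$. So they remain negligible when $D$ is applied. Finally, $e^{nS_\mu}-I=nS_\mu\int_0^1e^{snS_\mu}ds$ shows that $D_2-D_1=\sum_aS_aF_a'$, with $|F_a'|\le e^{\beta n}$ for small $\eta_1$. Since $2\beta+\gamma_1/2<\gamma_1$, (\ref{eq:DS}) gives $D(D_2-D_1)x\approx0$. This proves (\ref{eq:quad}).

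By (\ref{eq:quad}), $DQx\approx D(I-tD)x$. The vectors $Qx$ and $Dx$ are bounded, and $D$ is Hermitian. Therefore
\[
\la Qx,DQx\ra\approx\la x,Dx\ra-2t\|Dx\|^2+t^2\la Dx,D^2x\ra.
\]
Apply (\ref{eq:Dbound}) to the admissible vector $Dx$ and use $tK_0\le1$. We obtain
\begin{equation}\label{eq:lyap}
\la Qx,DQx\ra\le\la x,Dx\ra+\mbox{negligible}.
\end{equation}

\step{Step 5: iteration.}
The norms $|Q^j|$ are too large for Step 4, so we truncate the powers. Write $Q=\sum_lQ_l$, where $Q_0:=(1-tw_0)I$ and $Q_l:=-tw_l\,{\rm Av}\,L^l$ for $l\ge1$. Each $Q_l$ has type $(Kq_3^{2l},K^{l+1})$ for some $q_3<1$. Let $\ell:=\lfloor\ep_2n\rfloor$, and for $0\le j\le\ell$ put
\[
F_j:=\sum_{l_1+\dots+l_j\le\ell}Q_{l_j}\cdots Q_{l_1},\qquad x_j:=F_jv,
\]
so that $x_0=v$ and $|F_j|\le K^\ell$. The difference $QF_j-F_{j+1}$ has two parts. The first is $(\sum_{l>\ell}Q_l)F_j$, whose left factor has type $(Kq_3^\ell,Ke^{\beta n})$. The second is a sum of distinct products of $j+1$ factors whose indices total more than $\ell$ and at most $2\ell$. It has type $(K^{j+1}q_3^\ell,K^\ell)$.

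Choose $\ep_2$ so that $K^\ell\le e^{\beta n}$. Then choose $j_1:=\lfloor\ep_3n\rfloor\le\ell$ with $\ep_3>0$ so small that $K^{j_1}q_3^\ell$ is negligible. For $j<j_1$ we get $x_{j+1}\approx Qx_j$ as long as $\|x_j\|\le2$. By (\ref{eq:contr}) and induction, $\|x_j\|\le q_2^j+\mbox{negligible}$ for all $j\le j_1$. The differences $x_{j+1}-Qx_j$ are admissible, so (\ref{eq:lyap}) gives
\[
\la x_{j+1},Dx_{j+1}\ra\le\la x_j,Dx_j\ra+\mbox{negligible}.
\]
Sum over $j<j_1$. Since $x_{j_1}$ is negligible and admissible, $\la v,Dv\ra$ is bounded below by a negligible quantity. The lemma follows from (\ref{eq:uv}).\qed

\subsection{Construction of the measurement}

\begin{lemma}\label{lem:sub}
Assume (\ref{eq:psi}) and let $c>0$. There are a projection $P$ with $\one(\Psi<c)P\approx0$ and a positive operator measure $M'$ on $\C^m$ such that
\[
\int M'\approx P,\qquad\int z_aM'\approx PT_aP,\qquad\int|z|^2M'\approx\sum_aPT_a^\dag T_aP.
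\]
If $\tr[\sigma\Psi]\ge2c$, then $\|(I-P)A\xi\|_2$ is negligible for $A=I,T_a,T_a^\dag$. In a finite system, $P$ and the values of $M'$ lie in the unital $*$-algebra generated by $\Psi$ and the $T_a$.
\end{lemma}

\pf Let $O:=I-P_0+P_0\one(\Psi<c)P_0$. By Lemma \ref{lem:conc} there is $\gamma_0>0$ such that $\|O^{1/2}A\xi\|_2\le e^{-2\gamma_0n}$ for the stated $\sigma$ and $A$. Put $P:=\one(O\le e^{-2\gamma_0n})$. Then $\|(I-P)A\xi\|_2\le e^{-\gamma_0n}$, and the unit vectors in the range of $P$ satisfy the hypothesis of Lemma \ref{lem:pos}.

Fourier inversion gives
\[
\frac{n^m}{\pi^{2m}}\int D(z)e^{n(\mu\cdot\bar z-\bar\mu\cdot z)}dz=\chi(\mu)E_0(\mu).
\]
By differentiation at $\mu=0$, the moments of $n^m\pi^{-2m}D(z)\,dz$ against $1$, $z_a$ and $|z|^2$ are exactly $I$, $T_a$ and $\sum_aT_a^\dag T_a$. By Lemma \ref{lem:pos}, the negative part of $PD(z)P$ has norm at most
\[
\min\big(e^{-\gamma n},\,Kn^m(1+|z|)^{-2m-4}\big),
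\]
whose integral against $1+|z|^2$ is negligible. So we may take the positive part, $M'(dz):=n^m\pi^{-2m}(PD(z)P)_+\,dz$.\qed

\subsection*{Proof of Theorem 1}

For $m=1$, the operator $C:=C_\omega$ does not depend on $\omega$. Apply Lemma \ref{lem:sub}, with $c/4$ in place of $c$, to $T$ with $\Psi=C$, and to $T^\dag$ with $\Psi=-C$. In the second case conjugate the outcome. We obtain projections $P_\pm$ and measures $M'_\pm$. Their first moments are $\approx P_\pm TP_\pm$, and their second moments are $\approx P_+T^\dag TP_+$ and $\approx P_-TT^\dag P_-$.

The two projections are concentrated on disjoint parts of the spectrum of $C$, so $P_+P_-\approx0$. Hence the total mass of $M'_++M'_-$ is at most $(1+\delta_0)I$ with $\delta_0$ negligible. Divide by $1+\delta_0$ and put the missing mass at $z=0$. This gives a POVM $M'$, representing some operator $T'$.

If $\tr[\sigma C]\ge c/2$, then $P_+A\xi\approx A\xi$ and $P_-A\xi\approx0$ in $\|\cdot\|_2$, for $A=I,T,T^\dag$. The case $\tr[\sigma C]\le-c/2$ is symmetric. So in both cases,
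\begin{gather}
\|(T-T')\xi\|_2+\|(T-T')^\dag\xi\|_2\le\delta,\label{eq:bias}\\
\int|z|^2\tr[\sigma M'(dz)]\le\max\big(\tr[\sigma T^\dag T],\tr[\sigma TT^\dag]\big)+\delta,\nonumber
\end{gather}
with a negligible $\delta>0$ independent of the state.

We now undo the compression. This changes $T\xi$, $T^\dag\xi$ and $C\xi$ negligibly, by the Schwarz inequality, since $\|(I-P_0)\xi\|_2$ is negligible and each moment of $a^\dag a/n$ is bounded. So the two estimates hold for the original $T$ at all the states in the theorem. It remains to remove the bias. With probability $1-\delta$, perform $M'$ and divide the outcome by $1-\delta$. With probability $\delta/2$ each, measure the real or the imaginary part of $T-T'$, and multiply the outcome by $2/\delta$ or $2i/\delta$, respectively. If such a part $A$ is unbounded, use Naimark's generalized spectral measure of a symmetric operator \cite{ag}, whose first two moments are $\la x,Ax\ra$ and $\|Ax\|^2$ for $x$ in the domain. The resulting POVM represents $T$ exactly. By (\ref{eq:bias}), its second moment exceeds that of $M'$ by at most $K\delta$.\qed

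\section{Proofs of Theorems 2, 3 and 4}

We will use the following fact. For fixed matrices $A_1,\dots,A_l$, the sum $n^{-l}\sum A_1^{(s_1)}\cdots A_l^{(s_l)}$ over distinct copies is macroscopic. By inclusion and exclusion, it is the product of the sample means plus a polynomial with coefficients $O(1/n)$. We call $A$ \emph{centered} if $\tr[\rho A]=0$, and write $\rho_{\min}$ for the least eigenvalue of $\rho$.

The lower bounds use the next lemma, in the spirit of Nagaoka's trace-norm bound \cite{nagaoka}.

\begin{lemma}\label{lem:test}
Let $C$ be macroscopic in a finite system. Suppose that $\rho'\mapsto\tr[\rho'^{\otimes n}C]$ differs by coefficients $O(1/n)$ from a fixed polynomial $f$ on the matrices of trace one, and that $f(\rho)\ne0$ or $df(\rho)\ne0$. Then there is a centered Hermitian $y$ such that $W:=(e^{iy/\sqrt n})^{\otimes n}$ satisfies
\[
|\tr[\xi W\xi C]|\ge\kappa/\sqrt n
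\]
for some $\kappa>0$. Any such $y$ with $df(\rho)[\rho^{1/2}y\rho^{1/2}]\ne0$ can be used.
\end{lemma}

\pf Put $w:=e^{iy/\sqrt n}$. Then $\xi W\xi=(\tr[\rho w])^n\rho_w^{\otimes n}$, where $\rho_w$ has trace one and
\[
\rho_w=\rho+in^{-1/2}\rho^{1/2}y\rho^{1/2}+O(1/n),\qquad(\tr[\rho w])^n\to e^{-\tr[\rho y^2]/2}.
\]
The matrices $\rho^{1/2}y\rho^{1/2}$ exhaust the traceless Hermitian matrices. Expand $f(\rho_w)$ to first order.\qed

\subsection{Proof of Theorem 2}

Put $L_\alpha:=\sigma^{-1}\partial^\alpha\sigma$ for $1\le|\alpha|\le k$. By the Leibniz rule, $L_\alpha$ is a sum of products, over at most $|\alpha|$ distinct copies, of the centered matrices $\rho^{-1}\partial^{\alpha'}\rho$. Thus $n^{-|\alpha|}L_\alpha$ is macroscopic. Products on different sets of copies are orthogonal for both $v^R$ and $v^L$.

Consequently $J_{\alpha\beta}:=\tr[(\partial^\alpha\sigma)L_\beta]$ is a polynomial of $n$ of degree at most $\min(|\alpha|,|\beta|)$. In the block $|\alpha|=|\beta|=s$, the coefficient of $n^s$ is the Gram matrix of the symmetrized $s$-fold tensor products of the $\rho^{-1}\partial_i\rho$, so it is invertible. The minimizer for $b^R_{k,n}$ is
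\[
T=g(\theta)+\sum_\beta y_\beta n^{-|\beta|}L_\beta,\qquad
\sum_\beta J_{\alpha\beta}n^{-|\beta|}y_\beta=\partial^\alpha g(\theta).
\]
The matrix of this linear system converges to an invertible matrix whose entries vanish for $|\alpha|<|\beta|$. So the $y_\beta$ converge, and those with $|\beta|=1$ converge to the coefficients of $A$. In particular, $T$ is macroscopic.

The terms with $|\beta|\ge2$ have $v^R$ and $v^L$ of order $O(n^{-2})$. Hence $nv^R(T)\to v^R(A)$ and $nv^L(T)\to v^L(A)$, and Theorem \ref{th:1} applies with the maximum equal to $v^R(T)=b^R_{k,n}$. The proof for Type L is the same.\qed

\subsection{Proof of Theorem 3}

In the Gaussian model, let $T$ be the normally ordered polynomial obtained by substituting $a/\sqrt n$ and $a^\dag/\sqrt n$ into $\exp(-\frac Nn\partial_\zeta\partial_{\bar\zeta})g$. In the full model, replace each monomial $\prod_{i\le l}\tr[\rho A_i]$ of $g$ by the average of $A_1^{(s_1)}\cdots A_l^{(s_l)}$ over distinct copies. In both cases $T$ is macroscopic of degree at most $k$, and $\tr[\sigma T]=g$ on $\Theta$.

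The operators $\sigma^{-1}\partial^\alpha\sigma$ with $|\alpha|\le k$ span all polynomials of degree at most $k$ in the basic observables, and so do the $(\partial^\alpha\sigma)\sigma^{-1}$. For the Gaussian model this follows from the explicit formulas of \cite[Lemma 3]{tsuda}. For the full model it follows from the Leibniz rule in affine coordinates, since the $\rho^{-1}\partial_i\rho$ span the centered matrices. Therefore $v^R(T)=b^R_{k,n}$ and $v^L(T)=b^L_{k,n}$. With $C:=n[T^\dag,T]$, we have $\tr[\sigma C]=-j+O(1/n)$, coefficient by coefficient. The first assertion follows from Theorem \ref{th:1} and the Proposition.

Now take any unbiased estimator $M$ of finite variance in the full model. Averaging over permutations of the copies does not change its distribution. It then represents $T$, since a permutation-invariant operator is determined by its means in the states $\rho^{\otimes n}$. Let $S:=\int|z|^2M(dz)$. The operators $U:=S-T^\dag T$ and $U':=S-TT^\dag$ are nonnegative, $U'-U=C/n$, and the excess of $M$ is $\min(\tr[\sigma U],\tr[\sigma U'])$. Since $C$ is traceless and $-U\le C/n\le U'$,
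\begin{equation}\label{eq:trace}
\tr U=\tr U'\ge\|[T^\dag,T]\|.
\end{equation}
So the excess is at least $\rho_{\min}^n\|C\|/n$, which settles the case $j(\rho)\ne0$. For any unitary $W$ we also have
\[
2\min(\tr[\sigma U],\tr[\sigma U'])\ge\big(|\tr[\xi W\xi C]|-|\tr[\sigma C]|\big)/n.
\]
If $j(\rho)=0$ and $dj(\rho)\ne0$, then $\tr[\sigma C]=O(1/n)$, and Lemma \ref{lem:test} completes the proof.\qed

\subsection{Proof of Theorem 4}

The upper bound in (ii) rests on Appendix A. The identity (\ref{eq:pyth}) and the arguments for the power laws extend those given for compatible models in \cite{asw}. Case (i) follows from (\ref{eq:pyth}) by measuring the $X_j$ jointly on each copy.

\subsubsection*{An identity for the excess}

At the saddle point, $\tr[\Lambda\Gamma]=\|\Gamma\|_1$. So $\Lambda$ is $+1$ on the positive spectral subspace of $\Gamma$ and $-1$ on the negative one, and it preserves $\ker\Gamma$. Take a joint orthonormal eigenbasis $v_a$, with $\Lambda v_a=\lambda_av_a$ and $\Gamma v_a=c_av_a$. Put $A_a:=X_{v_a}$, so that $\tr[\rho[A_a^\dag,A_b]]=c_a\delta_{ab}$. Complex conjugation of $v_a$ changes the signs of $\lambda_a$ and $c_a$.

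For centered $A$, put $F(A):=n^{-1/2}\sum_sA^{(s)}$. Given an estimator of finite error, multiply its outcome by $\sqrt n$ and take a Naimark dilation. It consists of an isometry $V$ and commuting self-adjoint operators $Z_j$. For $A=X_v$, put
\[
Z_A:=\sum_jv_jZ_j,\qquad R_A:=Z_AV-VF(A),\qquad\Delta_A:=V^\dag R_A.
\]
If the estimator is locally unbiased, its normalized excess is
\begin{equation}\label{eq:pyth}
r^2:=\sum_j\|Z_jV\xi\|_2^2-C_H=\sum_a(1+\lambda_a)\|R_{A_a}\xi\|_2^2.
\end{equation}
To see this, note that $\sum_j\|Z_jV\xi\|_2^2=\sum_a(1+\lambda_a)\|Z_{A_a}V\xi\|_2^2$, because the $Z_j$ commute and $\Lambda$ is antisymmetric. Substitute $Z_AV=VF(A)+R_A$. The terms quadratic in $F$ give $Q_\Lambda(X)=C_H$. By the Lagrange condition, the gradient of $Q_\Lambda$ in $X_j$ is a combination of $\rho$ and the $\partial_i\rho$, and $\rho$ does not occur because the gradient is traceless. So the cross terms are a combination of the numbers $\tr[(\partial_i\sigma)\Delta_{X_j}]$, which vanish by local unbiasedness.

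\subsubsection*{The exponential case}

In case (ii), $\Gamma\ne0$. Let $c_1,\dots,c_m$ be its positive eigenvalues, let $c$ be the least of them, and let the matrices $X'_b$ correspond to a real orthonormal basis of $\ker\Gamma$. Then
\[
C_H=2\sum_{a\le m}\tr[\rho A_a^\dag A_a]+\sum_b\tr[\rho X_b'^2],
\]
and the Euclidean loss splits in the same way. The sample means $T_a$ of $A_1,\dots,A_m$ commute. Put
\[
O_{ab}:=n[T_a^\dag,T_b]-c_a\delta_{ab},\qquad
\Psi:=\frac c2-\frac1{2c}\sum_{a,b}O_{ab}^\dag O_{ab}.
\]
The Hermitian operator $O_\omega:=\sum\omega_a\bar\omega_bO_{ab}$ satisfies $C_\omega\ge c+O_\omega$ and $O_\omega^2\le\sum O_{ab}^\dag O_{ab}$. Together with $(O_\omega+c)^2\ge0$, this gives (\ref{eq:psi}). Also $\tr[\sigma\Psi]\to c/2$.

Apply Lemma \ref{lem:sub} with $c/8$ in place of $c$. Normalize and remove the bias as in the proof of Theorem \ref{th:1}, now with $2m$ real and imaginary parts. We obtain a POVM with first moments $T_a$ and with second moment $\approx\sum_a\tr[\sigma T_a^\dag T_a]$ in the state $\sigma$. Its values lie in the unital $*$-algebra generated by the $T_a$. The $X_b'$ are Hermitian and commute with one another and with $A_1,\dots,A_m$. So their sample means can be measured jointly with this POVM, and $\cE_n$ is negligible.

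For the lower bound, write $F=F(A_1)$, $R=R_{A_1}$, $\Delta=\Delta_{A_1}$ and $T=F+\Delta$. As in (\ref{eq:trace}),
\[
\tr[R^\dag R]=\|\Delta\|_2^2+\|Z_{A_1}V\|_2^2-\|T\|_2^2\ge\|\Delta\|^2+\|[T^\dag,T]\|.
\]
Since $\|[F^\dag,F]\|\ge c_1$ and $\|F\|\le K\sqrt n$, the right side is at least $\kappa/n$. By (\ref{eq:pyth}), $\cE_n\ge\kappa\rho_{\min}^n/n$.

\subsubsection*{The lower bounds in (iii) and (iv)}

Suppose that $\cA$ is not commutative. It is spanned by the $A_a$ with $\lambda_a\ge0$, together with the adjoints of those among them that have $c_a=0$. A matrix commuting with a normal matrix also commutes with its adjoint. So among the $A_a$ with $\lambda_a\ge0$, either two fail to commute, or one with $c_a=0$ is not normal. For all these $A_a$, (\ref{eq:pyth}) gives $\|R_{A_a}\xi\|_2\le r$. We may assume $r\le1$.

For centered $A$ we have $F(A)\xi=\xi F(\tilde A)$, where $\tilde A:=\rho^{-1/2}A\rho^{1/2}$ is centered. For $W$ as in Lemma \ref{lem:test}, $\|[F(A),W]\|$ is bounded. Hence $\|\xi WF(A)\|_2$ and $\|F(A)W\xi\|_2$ are bounded.

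In the first alternative, call the two matrices $A$ and $B$. In the Hilbert--Schmidt inner product,
\begin{align*}
\la Z_A^\dag V\xi W^\dag,Z_BV\xi\ra
&=\la V\xi W^\dag F(\tilde B)^\dag,Z_AV\xi\ra+O(r)\\
&=\tr[\xi W\xi F(A)F(B)]+O(r).
\end{align*}
The left side is symmetric in $A$ and $B$, so $\tr[\xi W\xi[F(A),F(B)]]=O(r)$. This commutator is the sample mean of $[A,B]\ne0$. Lemma \ref{lem:test} gives $r\ge\kappa/\sqrt n$.

In the second alternative, call the matrix $A$, and write $F=F(A)$ and $\Delta=\Delta_A$. Normality of $Z_A$ gives
\begin{equation}\label{eq:normal}
R_{A^\dag}^\dag R_{A^\dag}-R_A^\dag R_A=[F^\dag,F]+[F^\dag,\Delta]+[F^\dag,\Delta]^\dag.
\end{equation}
We also have
\begin{equation}\label{eq:cross}
|\tr[\xi W\xi[F^\dag,\Delta]]|\le\|W\xi F^\dag-(\xi^{-1}F^\dag\xi)W\xi\|_2\,\|R_A\xi\|_2\le Kr,
\end{equation}
and likewise for $W^\dag$. Take the trace of (\ref{eq:normal}) against $\sigma$. Since $c_a=0$, we get $\|R_{A^\dag}\xi\|_2^2\le Kr$. Taking the trace against $\xi W\xi$ then gives $\tr[\xi W\xi[F^\dag,F]]=O(r)$. Again $r\ge\kappa/\sqrt n$. In both alternatives, $\cE_n\ge\kappa^2/n$.

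Under either additional condition in (iv), there is a non-normal $A\in\cC+i\cC$ with $\|R_A\xi\|_2\le Kr$. For $p=2$, take $A=X_1\pm iX_2$, with the sign for which the eigenvalue of $\Lambda$ is nonnegative. Now $F$ commutes with $\xi$, so (\ref{eq:normal}) gives $\|R_{A^\dag}\xi\|_2=\|R_A\xi\|_2$. Use $y=[A^\dag,A]$ in Lemma \ref{lem:test}. The unitary $w=e^{iy/\sqrt n}$ commutes with $\rho$, so $A^\dag-w^\dag A^\dag w$ is centered. The first norm in (\ref{eq:cross}) is therefore $\|F(A^\dag-w^\dag A^\dag w)\xi\|_2=O(n^{-1/2})$. We conclude that $\kappa/\sqrt n\le Kr^2+Kr/\sqrt n$, so $r^2$ is at least of order $n^{-1/2}$.

\subsubsection*{The upper bounds in (iii) and (iv)}

On the centered Hermitian matrices, the radical of the alternating form $-i\tr[\rho[\,\cdot\,,\cdot\,]]$ consists of those commuting with $\rho$. Let $m\ge0$ be the number of positive eigenvalues of $\Gamma$, and write $A_l=\sqrt{c_l/2}\,(Q_l-iP_l)$ for $l\le m$, with $Q_l,P_l$ Hermitian. Choose $Q_{m+1},\dots,Q_{m'}$ as a basis of a complement of $\cC$ in $\{X_v:v\in\R^p\cap\ker\Gamma\}$. These are independent modulo the radical, and orthogonal to one another and to the first $m$ pairs. So we can choose $P_{m+1},\dots,P_{m'}$ such that $\tr[\rho[Q_l,P_l]]=i$ for all $l$, and all other mean commutators vanish.

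Add $m'$ oscillators $(q_l,p_l)$ in the vacuum, and apply in succession
\[
e^{-ip_lF(Q_l)}\,e^{iq_lF(P_l)}\,e^{-ip_lF(Q_l)}\qquad(l=1,\dots,m').
\]
If each $[F(A),F(B)]$ were equal to its mean, this would send $q_l$ to $F(Q_l)$ and $p_l$ to $F(P_l)$ in the Heisenberg picture, and would fix $F(X)$ for $X\in\cC$.

To bound the error, call a sequence of vectors \emph{tempered} if each fixed word in the $F(A)$ and the quadratures has bounded norm on it. By (\ref{eq:mom}), the Hilbert--Schmidt vector $\xi$ tensored with the vacuum is tempered. For a quadrature $x$ and a centered Hermitian $X$, Taylor expansion on one copy gives
\[
e^{-ixF(X)}F(A)e^{ixF(X)}=F(A)-ix\tr[\rho[X,A]]+\frac{\varphi_0(x)+\sum_j\varphi_j(x)F(E_j)}{\sqrt n}.
\]
Here the $E_j$ form a basis of the centered matrices. The $\varphi_j$ and their derivatives have polynomial growth, uniformly in $n$. The quadratures transform exactly linearly. Hence each of our unitaries preserves tempered sequences, and each deviation from the ideal transformation contributes $O(n^{-1/2})$. The resulting isometry $V_0$ satisfies
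\[
\|(q_lV_0-V_0F(Q_l))\xi\|_2+\|(p_lV_0-V_0F(P_l))\xi\|_2=O(n^{-1/2}),
\]
and $\|(F(X)V_0-V_0F(X))\xi\|_2=O(n^{-1/2})$ for $X\in\cC$.

Perform the heterodyne measurement on the first $m$ oscillators. Its dilation, the Bargmann transform, intertwines $q_l-ip_l$ exactly with a multiplication operator. Measure $q_l$ on the other oscillators. If $\cC$ is commutative, measure the $F(X)$, $X\in\cC$, on the system. This defines $V$ and the $Z_j$, with $\|R_A\xi\|_2=O(\delta)$ for every $A\in\cA$, where $\delta=n^{-1/2}$.

If $\cC$ is not commutative, take a basis $Y_b$ of $\cC$ and further vacuum oscillators $(q_b',p_b')$. Apply $\exp(-in^{1/4}p_b'F(Y_b))$ in succession, and read $n^{-1/4}q_b'$. In the Heisenberg picture this reading is $n^{-1/4}q_b'+F(w^\dag Y_bw)$. Here the unitary matrix $w=w(p')$ commutes with $\rho$, and $\|w-I\|\le Kn^{-1/4}|p'|$. Thus $w^\dag Y_bw-Y_b$ is centered, and the same conclusion holds with $\delta=n^{-1/4}$.

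Finally, $n^{-1/2}\partial_i\sigma=\sigma F(\rho^{-1}\partial_i\rho)$. By the Schwarz inequality, $\tr[\sigma\Delta_A]$ and $n^{-1/2}\tr[(\partial_i\sigma)\Delta_A]$ are $O(\delta)$ for $A\in\cA$. By complex conjugation, the same holds for every $X_j$. So an affine change of the scaled outcome, within $O(\delta)$ of the identity, makes the estimator locally unbiased. It preserves $\|R_A\xi\|_2=O(\delta)$ on $\cA$. The terms of (\ref{eq:pyth}) outside $\cA$ have $1+\lambda_a=0$, so $\cE_n=O(\delta^2)$.\qed

\end{document}
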